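\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Theory of Capped Add-Backs in Debt Covenants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive the earnings definition in a debt covenant when it may be any function of a multi-line report and the manager may privately learn how an accounting rule will misreport. We assume that net income is unbiased, the face value is noncontingent, rules govern nested or disjoint groups of charges that are independent of the other lines, an error can fix a rule's output at any value, and the lender has all the bargaining power in renegotiation. We show that (1) in every equilibrium that passes the Intuitive Criterion, an uninformed manager offers the same covenant: net income plus dollar-for-dollar add-backs, with a capped basket for each rule and overflow passing to broader baskets; (2) with a single rule that can fail completely, the capped add-back survives any bargaining power and, under a monotonicity condition, correlated lines; and (3) in a leading example with errors of fixed severity, commitment to an arbitrary mechanism adds at most a deductible to each basket.
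\end{abstract}

\noindent Key words: covenant accounting; add-backs; signaling; incomplete contracting

\section{Introduction}

Loan agreements seldom test GAAP net income as reported. They add back listed charges, such as restructuring costs and transaction fees (Leftwich 1983; Li 2010; Faria-e-Castro et al.\ 2021). A common clause adds back every dollar of a charge up to a cap and nothing beyond it. Other contracts exclude the same charge entirely, and still others allow no add-back.

This form is hard to explain as better measurement. An uninformative charge should be dropped, and a noisy one should receive a smaller weight (Banker and Datar 1989). Neither argument says that the first dollars of a charge should be ignored and the later dollars counted in full. Why do contracts use caps? What sets their size? And which charges should share one?

Gao, Jiang, and Lu (2026), henceforth GJL, identify a friction that can answer these questions. Before borrowing, a manager may discover an error in an accounting rule. He can disclose it and have it corrected, or he can pose as uninformed. GJL show which errors he discloses. Because their report is binary and their covenant is fixed, the wording of the earnings definition lies outside their model.

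We let the report contain core earnings and any number of charges, and we let the covenant be any function of that report. Net income is unbiased, so the efficient covenant would test it without adjustment. Each accounting rule governs a group of charges that is independent of the other lines, and any two groups are nested or disjoint. An error in a rule can fix its output at any value. The face value is noncontingent, and in the main model the lender captures the gains from renegotiation.

Our main result is that, under the Intuitive Criterion, the uninformed manager's covenant is unique and has the form
\[
\text{net income}+\text{capped add-backs}\ \ge\ \text{expected add-backs}.
\]
Each rule has a basket, possibly of size zero, that absorbs its charges dollar for dollar. Whatever overflows a narrow basket passes to the next broader one. The caps solve one condition per rule. No other definition, however nonlinear or random, separates the uninformed manager from informed ones as cheaply.

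The intuition is as follows. A lender who hears nothing fears that the manager knows a charge will be understated. The manager answers this fear with a covenant under which such knowledge is worth little. He gains most from the lowest recorded charges, so the covenant must treat all low values alike, which is a dollar-for-dollar add-back. Counting large charges against him does not reward a manager who knows that a charge will be large. The covenant therefore keeps this information, which produces the cap. A rule that he can predict especially well needs protection of its own, which produces a separate basket.

Two further results show how far the form extends. With one rule that can fail completely, it holds for every division of bargaining power and for lines whose correlation satisfies a monotonicity condition. And in our leading example with errors of fixed severity, it does not rest on the refinement: if the lender can commit to any mechanism, every undominated mechanism still uses capped baskets, each with at most one deductible.

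\subsection{Related literature}

Our paper is closest to GJL, from whom we take the project, the renegotiation technology, and the search for errors.\footnote{We follow their April 2026 version, which has a search stage. A December 2026 revision adds lender-led contracting. Both versions use a binary signal and a fixed covenant.} They build on Aghion and Bolton (1992), Dye (1985), and Tirole (2009). Other models of accounting in debt contracts study the tightness of a covenant (G\^arleanu and Zwiebel 2009), the bias of a signal (Gigler et al.\ 2009), or manipulation (Guttman and Marinovic 2018). G\"ox and Wagenhofer (2009) derive an impairment rule for collateral from a financing constraint. To our knowledge, capped and nested add-backs have not been derived before.

It is known that private information can remove contingencies from contracts (Allen and Gale 1992; Spier 1992). In Hartman-Glaser and H\'ebert (2020), private information about the quality of an index can lead the parties not to index at all. We find which realizations of which lines are removed. The step that selects the least-cost separating outcome is standard (Cho and Kreps 1987; Maskin and Tirole 1992; Nishimura 2021). Our contribution is to solve for that outcome.

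Finally, truncation is a familiar defense against adverse information. A single capped add-back has the shape of the debt claim in DeMarzo and Duffie (1999), whose argument also turns on a worst-case type, and it resembles the censored likelihood ratio in Huber's (1965) robust test. Our proofs use the same Lagrangian reasoning as the Neyman--Pearson lemma. What is new here is the solution when information can concern any of several nested groups of lines.

Section 2 presents the model and Section 3 reduces it to a design problem. Section 4 gives the main result, its comparative statics, and its extensions. Section 5 allows commitment. Section 6 discusses implications and Section 7 concludes. Proofs are in the appendix.

\section{The model}

A manager without wealth needs $K$ for a project and makes a take-it-or-leave-it offer to a lender. Both are risk neutral. In state $\theta$ the project yields $Y$ with probability $\gamma_\theta\in(0,1)$. Otherwise it yields $0$ if it was continued and $y<Y$ if it was restructured. Continuation also gives the manager a private benefit $X>0$. The net benefit of continuation is
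\[
L=X-(1-\gamma_\theta)y .
\]
The state is observable but not contractible. The manager prefers to continue and the lender prefers to restructure. If the party in control prefers the inefficient action, they renegotiate. This wastes a fraction $\kappa\in(0,1)$ of the gain $|L|$, and the manager receives a share $\tau\in[0,1]$ of the rest. We write $W$ for the first-best net present value and assume $W>\kappa E|L|$.

The accounting report is $s=(e,z_1,\dots,z_n)$, with prior distribution $P$. Here $e$ is core earnings, measured from a break-even level, and the $z_i\ge0$ are charges. For a set $S$ of charges, $z_S$ is their vector, $Z_S$ is their sum, and $s_{-S}$ is the rest of the report. Total charges are $Z\le\bar z<\infty$, and net income is $N=e-Z$.

A \emph{covenant} is any measurable function $\phi(s)\in[0,1]$, the probability that the manager keeps control. A contract is a covenant and a face value $D$. The expected cost of renegotiation under $\phi$ is
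\begin{equation}\label{loss}
\ell(\phi)=\kappa E[L^+-L\phi],\qquad L^+=\max\{L,0\}.
\end{equation}
The \emph{GAAP test} is $\phi_0=\one\{N\ge0\}$, and $\ell_0=\ell(\phi_0)$.

\begin{assumption}
$E[L\mid s]=N$, the distribution of $e$ has no atoms, and $\ell_0>0$.
\end{assumption}

An accounting \emph{rule} is a nonempty set $S$ of charges that are measured together. Sums over $S$ below run over the rules.

\begin{assumption}
Any two rules are nested or disjoint. Core earnings are independent of $z$, and for each rule $S$, $z_S$ is independent of the other charges.
\end{assumption}

The \emph{error} $x$ is independent of $\theta$ and determines how the report is generated. Each rule has a maximal severity $\varepsilon_S\in(0,1]$.

\begin{assumption}
(a) Each $x$ concerns one rule $S$. Given $x$, the report has distribution $(1-\varepsilon_S)P+\varepsilon_SQ_x$, where $Q_x$ gives $s_{-S}$ its prior distribution.

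(b) For every rule $S$, every $\delta>0$, and every set $B$ with $\Pr(z_S\in B)>0$, the following event has positive probability: $x$ concerns $S$, and $Q_x(z_S=\omega)\ge1-\delta$ for some $\omega\in B$.
\end{assumption}

Part (a) lets an error distort the lines under its rule in any way, up to the maximal severity. Part (b) says that an error can pin those lines at any of their possible values. The following example applies GJL's errors line by line.

\begin{example}\upshape
True core earnings $e^\circ$ and true charges $\eta$ are bounded and satisfy Assumption 2, $e^\circ$ has no atoms, and $L=e^\circ-\sum_i\eta_i$. At most one rule is flawed, rule $S$ with probability $\pi_S>0$. In that case $x=(S,\varepsilon,\omega)$, and with probability $\varepsilon$ the rule records $\omega$ instead of $\eta_S$. The value $\omega$ is an independent copy of $\eta_S$. The severity $\varepsilon$ is independent of $\omega$, and its support has maximum $\varepsilon_S$. With one binary charge, a low $\omega$ is GJL's undue optimism and a high $\omega$ is their false alarm.

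Let $\beta_i>0$ be the probability that no error overwrites line $i$. Set $z_i$ equal to $\beta_i$ times the recorded amount, and set $e=e^\circ-\sum_i(1-\beta_i)E\eta_i$. The records have the same distribution whichever lines are overwritten, so $E[\eta_i\mid s]=z_i+(1-\beta_i)E\eta_i$. Assumptions 1--3 therefore hold whenever $NL<0$ with positive probability.
\end{example}

The timeline is as follows.
\begin{itemize}
\item At date 0, the manager privately chooses effort $p\in[0,1)$ and learns $x$ with probability $p$. The cost $c(p)$ is differentiable and strictly convex, with $c'(0)=0$ and $c'(p)\to\infty$ as $p\to1$.
\item At date 1, an informed manager may disclose $x$. As in GJL, disclosure yields a perfect rule, so he borrows at fair terms and obtains $W$. Otherwise the manager offers a contract $(\phi,D)$. The lender accepts if she expects to break even. If she rejects, there is no project.
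\item At date 2, the state and the report are realized, control is assigned, and the parties renegotiate if necessary.
\item At date 3, cash flows are paid.
\end{itemize}

An \emph{equilibrium} is a perfect Bayesian equilibrium that passes the Intuitive Criterion in the following form. There is no offer that, if accepted, would leave every informed type strictly below his equilibrium payoff, leave the uninformed type strictly above his, and give the lender a strictly positive profit against the uninformed type. We identify covenants that agree almost surely when stating uniqueness.

\subsection{Discussion of model assumptions}

Assumption 1 removes any statistical reason for an adjustment, so every adjustment we find is strategic. Independence in Assumption 2 rules out checking one line against another. Proposition 3 relaxes it for a single rule.

Assumption 3(b) can be weakened if covenants must be nonincreasing in the charges. For our main result it is then enough that it hold for $B=\{0\}$, that is, that a rule may fail to record its charges (see the end of the proof).

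As in GJL, the face value does not depend on the report. This matters, because forgiving debt upon a violation could offset the manager's stake in control. We also treat $D$ as a linear transfer, using the payoffs that hold when $y<D<Y$ and abstracting from these bounds.

\section{Preliminary analysis}

\subsection{Payoffs}

Let $\hat\tau=\tau(1-\kappa)$. In state $\theta$ the manager receives $\gamma_\theta(Y-D)+\hat\tau L^+$ without control and $\gamma_\theta(Y-D)+X+\hat\tau(-L)^+$ with it. His stake in control is
\[
m=X-\hat\tau L\ \ge\ (1-\hat\tau)X>0 .
\]
Since $x$ is independent of $\theta$, the face value costs all types the same amount. We can thus write a contract as $(\phi,a)$, where $W-a$ is the uninformed manager's payoff. From now on we measure the manager's payoff relative to $W$. A silent manager who knows $x$ obtains $g_\phi(x)-a$, where
\[
g_\phi(x)=E[m\phi\mid x]-E[m\phi].
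\]
The lender earns $a-\ell(\phi)$ against the uninformed manager. Against one who knows $x$ she earns $a-g_\phi(x)-\ell_x(\phi)$, where $\ell_x(\phi)\ge0$ is the renegotiation cost conditional on $x$.

\subsection{Symmetric-information benchmark}

By Assumption 1, $\ell(\phi)=\ell_0+\kappa E[N^+-N\phi]\ge\ell_0$. If all findings were public, the uninformed manager would offer the GAAP test, and effort would be $p_0$ with $c'(p_0)=\ell_0$.

\subsection{The design problem}

With private findings, a manager who knows $x$ copies a fairly priced covenant whenever $g_\phi(x)>\ell(\phi)$. Call $\phi^*$ the \emph{least-cost covenant} if, with $V=\ell(\phi^*)$,
\begin{itemize}
\item[(C1)] $g_{\phi^*}(x)\le V$ for every $x$; and
\item[(C2)] any $\phi$ with $\ell(\phi)\le V$ and $g_\phi(x)\le V$ for almost every $x$ equals $\phi^*$ almost surely.
\end{itemize}

\begin{lemma}
Suppose Assumption 1 holds.

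(i) In any equilibrium the uninformed manager obtains $-V$ for some $V$, and his covenant $\phi$ satisfies $\ell(\phi)=V$ and $g_\phi\le V$ almost surely. Moreover, $V\le\max\{\ell(\phi'),\sup_xg_{\phi'}(x)\}$ for every covenant $\phi'$. Almost every informed manager either discloses or offers a covenant that never misallocates control given his error. Effort satisfies $c'(p)=V$.

(ii) If there is a least-cost covenant, then an equilibrium exists, and the uninformed manager offers that covenant in every equilibrium.
\end{lemma}

The threat of concealment thus shapes the contract of the manager who has nothing to conceal. The next section finds that contract.

\section{Main results}

\subsection{The equilibrium covenant}

Give each rule a cap $k_S\ge0$. Starting with the smallest rules, define
\begin{equation}\label{basket}
u_S=Z_S-\sum_{T\subsetneq S}A_T,\qquad A_S=\min\{u_S,k_S\},\qquad A=\sum_SA_S .
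\end{equation}
Thus $u_S$ is the part of the charges in $S$ that narrower baskets have not absorbed, and $A$ is the total add-back. For instance, suppose that two charges have baskets of 2 and 3 and share a general basket of 4. If the charges are 5 and 6, their own baskets absorb 5, the general basket absorbs 4, and 2 count against the manager.

The \emph{basket covenant} with caps $k$ is
\[
\phi_k=\one\{N+A\ge E[A]\}.
\]
Let $\Pi_S(k)$ be the probability that rule $S$ is \emph{pivotal}: the covenant is violated, but it would be met if the charges in $S$ were zero. Our main result is the following.

\begin{proposition}
Suppose Assumptions 1--3 hold and $\tau=0$. There are caps $k$ such that, for every rule $S$,
\begin{equation}\label{caps}
\varepsilon_SX\,\Pi_S(k)\le\ell(\phi_k),\quad\text{with equality if }k_S>0 .
\end{equation}
For any such caps, $\phi_k$ is the least-cost covenant. Hence an equilibrium exists, and in every equilibrium the uninformed manager offers $\phi_k$.
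\end{proposition}

The left side of (\ref{caps}) is the most that a manager can gain from knowing how rule $S$ will fail. The right side is the renegotiation cost that he would have to pay for by passing as uninformed. A basket is opened only if the gain would otherwise be larger, and it is widened until the two are equal.

To see why baskets solve the problem, note that there is an incentive constraint for every rule and every value that the rule might record. The multiplier on that constraint turns out to be proportional to the \emph{unused allowance} $k_S-A_S$. When an allowance is not exhausted, no charge in $S$ counts against the manager, so he does as well as if the rule had recorded zero. The multiplier is therefore positive only where the constraint binds. Subtracting the unused allowances from net income gives $N+A$ up to a constant. Nesting ensures that each allowance depends only on the lines under its own rule.

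Proposition 1 also changes the conclusions that GJL obtain with a fixed covenant. By Lemma 1, errors that would misallocate control are disclosed, whatever their direction. Effort still exceeds $p_0$ whenever $\phi_k\ne\phi_0$, but the manager earns no rent from concealment. He searches more because the covenant he must use when uninformed is less accurate.

\subsection{Comparative statics of the caps}

\begin{proposition}
Suppose the conditions of Proposition 1 hold and $0$ is in the support of $z$.

(i) The equilibrium covenant is the GAAP test if and only if $\varepsilon_SX\Pr(N<0\le N+Z_S)\le\ell_0$ for every rule $S$.

(ii) Every positive cap is exceeded with positive probability, but $\Pi_S(k)\le\kappa E|L|/(\varepsilon_SX)$. A rule $T$ inside a rule $S$ has a positive cap only if $\varepsilon_T\ge\varepsilon_S$.

(iii) Suppose a single rule covers all charges, $\bar z$ is the top of the support of $Z$, and $e$ has a positive density on $[0,\bar z]$. Then the cap is unique. Holding $P$ and $X$ fixed, a positive cap strictly increases with $\varepsilon_S$ and strictly decreases with $\kappa$ and with the inaccuracy of GAAP, $\ell_0/\kappa$.
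\end{proposition}

One model thus produces the three kinds of clause described in the introduction. Add-backs are prohibited when charges seldom decide compliance. They are capped when charges matter more. As renegotiation becomes free, the caps almost never affect compliance, and the charges are in effect excluded, as in EBITDA.

For an illustration, take Example 1 with one rule covering all charges and $e^\circ$ uniform on a sufficiently wide interval. A positive cap then solves
\[
\varepsilon_SX\,E[(Z-k)^+]=\frac{\kappa}{2}\Big(\operatorname{Var}(L-N)+\operatorname{Var}(\min\{Z,k\})\Big).
\]
The expected excess over the cap is proportional to the noise in GAAP plus the noise that the add-back introduces.

\subsection{Bargaining power and correlated lines}

When $\tau>0$, the manager's stake in control varies with the state. Let $\bar m(e)=E[m\mid e]=X-\hat\tau(e-E[Z\mid e])$.

\begin{proposition}
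Let $\tau\in[0,1]$, and suppose Assumptions 1 and 3 hold.

(i) Suppose a single rule covers all charges, $\varepsilon_S=1$, and no error changes the distribution of $(\theta,e)$. Suppose the support of $e$ is an interval containing $[0,\bar z]$, and $(e,z)$ has a positive continuous density $r(e,z)$ relative to the product of its marginals, with
\begin{equation}\label{mono}
(e+\bar z)\,r(e,z)/\bar m(e)\quad\text{nondecreasing in $e$ for $e>-\bar z$}.
\end{equation}
Then an equilibrium exists, and there are constants $k$ and $t$ such that in every equilibrium the uninformed manager offers $\one\{N+\min\{Z,k\}\ge t\}$.

(ii) With any number of rules, suppose Assumption 2 holds and let $k$ solve (\ref{caps}). There is a constant $C$, independent of $\tau$, such that the uninformed manager's covenant $\phi$ in any equilibrium satisfies
\[
E\big[\,|N+A-E[A]|\;|\phi-\phi_k|\,\big]\le C\tau .
\]
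\end{proposition}

Condition (\ref{mono}) always holds when $e$ and $z$ are independent, since then $r=1$ and $\bar m$ is nonincreasing. It also allows correlation, provided that $r$ does not fall too fast in $e$. Part (ii) is a stability bound. With several rules and $\tau>0$, we establish neither the exact form of the covenant nor the existence of equilibrium.

\section{Commitment}

The Intuitive Criterion rules out any subsidy from the uninformed manager to informed ones. A lender who can commit might prefer to pay for disclosure and distort the covenant less. We now allow this, and we use no refinement.

Before date 0, the lender commits to a \emph{mechanism}. The manager may send any messages and show any evidence he has. The outcome is a lottery over debt contracts and no loan, and the corrected rule can be used only with evidence. A manager with evidence may still go to another lender and obtain $W$. A mechanism is \emph{feasible} if the lender's ex-ante profit is nonnegative, given the manager's optimal effort and messages. Its \emph{default covenant} is the probability, as a function of the report, that the uninformed manager is financed and keeps control.

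A \emph{layered covenant} is a basket covenant in which each basket has a deductible $d_S\ge0$, so that (\ref{basket}) uses
\[
A_S=\min\{(u_S-d_S)^+,k_S\}.
\]
Call it \emph{proportional} if, for some $\nu\in[0,\infty]$ and all $S$, we have $k_S\le\nu\pi_S\varepsilon_S$, with equality whenever $d_S>0$.

\begin{proposition}
Consider Example 1 with $\ell_0>0$, $\tau=0$, and severity fixed at $\varepsilon=\varepsilon_S$.

(i) If a feasible mechanism's default covenant is not a proportional layered covenant, it is dominated by a mechanism whose default covenant is one. The latter yields the same effort, the same expected payoffs for the informed and the uninformed manager, and a strictly higher profit for the lender.

(ii) Let $k$ solve (\ref{caps}), and let $M=\max_S\kappa k_S/(\pi_S\varepsilon_SX)$. If $p_0>M(1-p_0)$, then every feasible mechanism that gives the uninformed manager at least his equilibrium payoff has default covenant $\phi_k$.
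\end{proposition}

Under commitment, the lender may leave a rent to managers who know that a charge will be very low. The covenant can then count those realizations, which creates the deductible. The cap above a deductible is proportional to $\pi_S\varepsilon_S$, the probability that the rule misreports. Part (ii) says that when search is cheap, such rents are paid too often for the uninformed manager to benefit, and the covenant of Proposition 1 returns.

\section{Relation to the empirical literature and implications}

Li (2016) finds that EBITDA, which covenants commonly use, explains credit risk less well than EBIT or net income. Our results are consistent with this finding. The parties accept a less accurate measure because it is less sensitive to what the manager might know about the accounting. The main model has three further implications.

First, the threshold rises by exactly the expected add-back. Expected covenant slack is therefore the same as under the GAAP test, and a count of add-backs does not by itself measure how loose a covenant is.

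Second, caps should be larger when errors can be more severe, when renegotiation is cheaper, and when GAAP is more accurate on average, as Proposition 2(iii) shows for one rule. The last prediction separates our explanation from one in which add-backs repair poor accounting. Greater accuracy lowers the cost of passing as uninformed, so more deterrence is needed.

Third, covenant earnings are at least net income, as is typical in Dyreng, Vashishtha, and Weber (2017), yet they are concave in the charges. A charge is ignored until it passes a threshold and is recognized thereafter, as under an impairment rule. A higher level of earnings can thus coexist with asymmetric recognition of bad news. This comparison is with an unbiased GAAP, and it does not say whether covenants are more conservative than actual GAAP.

Our caps are dollar amounts. Many actual caps are percentages of EBITDA, a feature that the model does not explain.

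\section{Conclusion}

We ask how a covenant should define earnings when the manager may know how the accounts will fail. Under our assumptions, the answer among all possible definitions is net income plus capped, dollar-for-dollar add-backs, arranged in baskets that follow the nesting of the accounting rules. The exact form remains open when rules overlap without being nested, and when there are several rules and the manager shares in the gains from renegotiation.

\appendix
\section{Proofs}

\subsection{Proof of Lemma 1}

\subsubsection*{Step 1: The lender does not lose on the uninformed manager}

Let $-V$ and $U(x)\ge0$ be the equilibrium payoffs of the uninformed and informed types. A constant covenant priced at $a=\ell(\phi)$ is accepted under any belief, and it is better than no project because $W>\kappa E|L|$. Hence all equilibrium offers are accepted.

Against a silent informed type the lender earns $-U(x)-\ell_x\le0$. She breaks even on accepted offers and $p<1$. Therefore the uninformed manager's offer $(\phi,V)$ almost surely satisfies $V\ge\ell(\phi)\ge\ell_0>0$. The return to effort is $E[U]+V>0$, so $p>0$.

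\subsubsection*{Step 2: She does not profit from him}

Suppose $V>\ell(\phi)$. Consider the offer $\phi'=(1-\delta)\phi$, $a'=(1-\delta/2)V$, for small $\delta>0$. Then $\ell(\phi')<a'<V$. Type $x$ could have copied $(\phi,V)$, so
\[
g_{\phi'}(x)-a'=(1-\delta)(g_\phi(x)-V)-\delta V/2<(1-\delta)U(x)\le U(x).
\]
This violates the Intuitive Criterion. Hence $V=\ell(\phi)$ almost surely.

The lender then cannot lose on silent informed types either, so $U(x)=\ell_x=0$ for almost all of them. Types who disclose also have $U(x)=0$. It follows that $g_\phi\le V$ almost surely and $c'(p)=V$.

If $V>\max\{\ell(\phi'),\sup_xg_{\phi'}(x)\}$ for some $\phi'$, then offering $\phi'$ at a price strictly between these two numbers violates the criterion. This proves (i).

\subsubsection*{Step 3: Existence and uniqueness}

Let $\phi^*$ be the least-cost covenant and $V^*=\ell(\phi^*)$. Part (i) and (C1) give $V\le V^*$, and then (C2) gives $\phi=\phi^*$.

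For existence, let informed types disclose, let the uninformed type offer $(\phi^*,V^*)$, and let $c'(p)=V^*$. After an offer with $g_\phi(x)>a$ for some $x$, the lender believes that she faces such a type and rejects. After any other offer she believes that the manager is uninformed, and she accepts if $a\ge\ell(\phi)$. No informed type gains by deviating. A profitable deviation by the uninformed type, or a violation of the criterion, would require $\ell(\phi)\le a<V^*$ and $g_\phi\le a$. By (C2), $\ell(\phi)=V^*$, a contradiction. \hfill$\square$

\subsection{Two lemmas on layered covenants}

Assumptions 1 and 2 hold in this subsection. Fix a layered covenant $\phi^*=\one\{H\ge0\}$, where $H=N+A-E[A]$. Let $\lambda_S=k_S-A_S\in[0,k_S]$, which is a function of $z_S$. For any covenant $\phi$, define
\[
\Gamma^\phi_S(\omega)=E[\phi(\omega,s_{-S})]-E[\phi],\qquad \Delta(\phi)=E\big[|H|\,|\phi-\phi^*|\big].
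\]
Write $\Gamma^*_S$ for $\Gamma_S^{\phi^*}$. Inside expectations, $\Gamma_S$ is evaluated at $z_S$.

\begin{lemma}
For every covenant $\phi$,
\begin{equation}\label{identity}
\ell(\phi)-\ell(\phi^*)+\kappa\sum_SE\big[\lambda_S(\Gamma^\phi_S-\Gamma^*_S)\big]=\kappa\Delta(\phi),
\end{equation}
and $\Delta(\phi)>0$ unless $\phi=\phi^*$ almost surely.
\end{lemma}

\noindent\textit{Proof.} By independence, $\Gamma^\phi_S(z_S)=E[\phi\mid z_S]-E[\phi]$. Hence
\[
E[\lambda_S\Gamma^\phi_S]=\operatorname{Cov}(\lambda_S,\phi)=-E[(A_S-E[A_S])\phi].
\]
With (\ref{loss}) and $E[L\mid s]=N$, this gives $\ell(\phi)+\kappa\sum_SE[\lambda_S\Gamma^\phi_S]=\kappa E[L^+]-\kappa E[H\phi]$. Subtract the same equation for $\phi^*$ and use $H(\phi^*-\phi)=|H|\,|\phi-\phi^*|$. Finally, $H\neq0$ almost surely, because $e$ has no atoms and is independent of $z$. \hfill$\square$

\medskip
Let $h_S=u_S-A_S\ge0$ be the residual that basket $S$ passes on. It is nondecreasing in $u_S$. By nesting, $u_S$ is the sum of the residuals of the maximal rules strictly inside $S$ and of the charges in $S$ that those rules do not cover. Likewise, $N+A$ is $e$ minus the residuals of the maximal rules and any uncovered charges. Therefore
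\begin{equation}\label{tree}
\text{$\phi^*$ depends on $z_S$ only through $h_S$, and is nonincreasing in $h_S$ and in $z$.}
\end{equation}
Let $\Pi_S$ be the change in $E[\phi^*]$ when $h_S$ is replaced by the constant $d_S$, holding the threshold fixed. For $d=0$ this is the pivotal probability in the text.

Now fix widths $w_S\in[0,\infty]$. For a vector $\xi\ge0$, set $k_S=\min\{\xi_S,w_S\}$ and $d_S=\xi_S-k_S$. If all widths are infinite, then $d=0$ and $k=\xi$.

\begin{lemma}
For any positive continuous functions $b_S(\xi)$, there is a $\xi$ such that $\Pi_S\le b_S$ for every $S$, with equality if $\xi_S>0$. At any such $\xi$:
\begin{itemize}
\item[(a)] where $u_S\ge d_S$, we have $\Gamma_S^*\le b_S$, with equality if $\lambda_S>0$;
\item[(b)] where $u_S<d_S$, we have $\Gamma_S^*\ge b_S$ and $\lambda_S=w_S$.
\end{itemize}
\end{lemma}

\noindent\textit{Proof.} Let $\bar\xi_S=\bar z+w_S$ if $w_S$ is finite and $\bar\xi_S=\bar z$ otherwise. Each $\Pi_S$ is continuous in $\xi$, because $e$ has no atoms and is independent of $z$. By Brouwer's theorem, the map that sends $\xi$ to the projection of $\xi+\Pi-b$ on $\prod_S[0,\bar\xi_S]$ has a fixed point.

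If $\xi_S=\bar\xi_S$, then $h_S\le d_S$ always, so $\Pi_S\le0<b_S$ by (\ref{tree}). At a fixed point this forces $\xi_S=0$. Thus each coordinate of the fixed point is either zero, with $\Pi_S\le b_S$, or interior, with $\Pi_S=b_S$.

If $u_S\ge d_S$, then $h_S\ge d_S$, so $\Gamma^*_S\le\Pi_S\le b_S$. If in addition $\lambda_S>0$, then $\xi_S>0$ and $h_S=d_S$, so $\Gamma_S^*=\Pi_S=b_S$. If $u_S<d_S$, then $\xi_S>w_S$, $\lambda_S=k_S=w_S$, and $h_S<d_S$, so $\Gamma^*_S\ge\Pi_S=b_S$. \hfill$\square$

\subsection{Proof of Proposition 1}

\subsubsection*{Step 1: The caps exist}

Apply Lemma 3 with infinite widths and $b_S=\ell(\phi_k)/(\varepsilon_SX)$, which is continuous in $k$ and positive. This gives (\ref{caps}). Fix any solution, and let $\phi^*=\phi_k$ and $V=\ell(\phi_k)$. Lemma 3(a) gives $\lambda_S\Gamma_S^*=\lambda_SV/(\varepsilon_SX)$, so (\ref{identity}) becomes
\begin{equation}\label{master}
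\kappa\Delta(\phi)=\ell(\phi)-V+\kappa\sum_SE\Big[\lambda_S\Big(\Gamma^\phi_S-\frac{V}{\varepsilon_SX}\Big)\Big].
\end{equation}

\subsubsection*{Step 2: Condition (C1)}

Since $\tau=0$, we have $m=X$. If $x$ concerns $S$, Assumption 3(a) gives
\[
g_\phi(x)=\varepsilon_SX\big(E_{Q_x}[\phi]-E[\phi]\big).
\]
By (\ref{tree}), $\phi_k(s)\le\phi_k(0,s_{-S})$, and $s_{-S}$ has its prior distribution under $Q_x$. Hence $g_{\phi_k}(x)\le\varepsilon_SX\Pi_S\le V$.

\subsubsection*{Step 3: Condition (C2)}

We first show that, for any covenant $\phi$ and number $v$,
\begin{equation}\label{rich}
g_\phi\le v\ \text{almost surely}\quad\Longrightarrow\quad\Gamma_S^\phi\le v/(\varepsilon_SX)\ \text{almost surely, for every }S.
\end{equation}
If not, then for some $S$ and $\delta>0$ the set $B=\{\omega:\Gamma_S^\phi(\omega)>v/(\varepsilon_SX)+\delta\}$ has positive probability. By Assumption 3(b), with positive probability $Q_x(z_S=\omega)\ge1-\delta$ for some $\omega\in B$. For such $x$, $E_{Q_x}[\phi]\ge E[\phi(\omega,s_{-S})]-\delta$. Thus $g_\phi(x)\ge\varepsilon_SX(\Gamma^\phi_S(\omega)-\delta)>v$, a contradiction.

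Now suppose $\ell(\phi)\le V$ and $g_\phi\le V$ almost surely. By (\ref{rich}), the right side of (\ref{master}) is nonpositive. Hence $\Delta(\phi)=0$ and $\phi=\phi_k$. Lemma 1(ii) completes the proof. \hfill$\square$

\medskip
If covenants must be nonincreasing in $z$, then $\Gamma^\phi_S(\omega)\le\Gamma^\phi_S(0)$, so (\ref{rich}) needs Assumption 3(b) only for $B=\{0\}$. The covenants $\phi_k$ and $(1-\delta)\phi$ used in the proofs respect this restriction. This justifies the remark in Section 2.1.

\subsection{Proof of Proposition 2}

(i) The stated inequalities are (\ref{caps}) at $k=0$, so they are sufficient. Conversely, suppose $\phi_k=\phi_0$ almost surely. Then $V=\ell_0$, and $\Gamma_S^{\phi_0}\le\ell_0/(\varepsilon_SX)$ almost surely by Lemma 3(a). The function $\Gamma_S^{\phi_0}$ is continuous and $0$ is in the support of $z_S$. The bound therefore holds at $0$, where $\Gamma_S^{\phi_0}(0)=\Pr(N<0\le N+Z_S)$.

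(ii) If $k_S>0$, then $\Pi_S>0$ by (\ref{caps}), which requires $\Pr(u_S>k_S)>0$. The bound on $\Pi_S$ follows from $\ell\le\kappa E|L|$. If $T\subset S$, then $\Pi_T\le\Pi_S$ by (\ref{tree}). So $k_T>0$ implies $\varepsilon_TX\Pi_T=V\ge\varepsilon_SX\Pi_S\ge\varepsilon_SX\Pi_T>0$.

(iii) Any solution has $k<\bar z$ by (ii). Take $0\le k<k'\le\bar z$. The covenant $\phi_k$ requires $e\ge E[\min\{Z,k\}]+(Z-k)^+$. This threshold lies in $[0,\bar z]$, and for $Z$ near zero it is strictly below the threshold for $k'$. Hence $\phi_k\neq\phi_{k'}$ with positive probability.

Let $\Lambda(k)=E[(k-Z)^+]$. We have $\Gamma^{\phi_{k}}\le\Pi(k)$, with equality where $Z\le k$. Lemma 2 therefore gives
\[
\ell(\phi_k)+\kappa\Lambda(k)\Pi(k)<\ell(\phi_{k'})+\kappa\Lambda(k)\Pi(k'),
\]
and the same inequality with $k$ and $k'$ exchanged. Adding the two yields $(\Lambda(k')-\Lambda(k))(\Pi(k)-\Pi(k'))>0$. Since $\Lambda$ is nondecreasing, $\Pi(k')<\Pi(k)$. The displayed inequality then gives $\ell(\phi_{k'})>\ell(\phi_k)$.

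Condition (\ref{caps}) can be written as
\[
(\varepsilon_SX/\kappa)\,\Pi(k)\le\ell_0/\kappa+E[N^+-N\phi_k].
\]
The left side strictly decreases in $k$ and the right side strictly increases. Both $\Pi(k)$ and the expectation depend only on $P$ and $k$. The claims follow. \hfill$\square$

\subsection{Proof of Proposition 3}

\subsubsection*{Step 1: The candidate in part (i)}

For $(k,t)\in[0,\bar z]^2$, let $\phi^*=\one\{e-(Z-k)^+\ge t\}$, and define
\[
\Pi=E\big[m(\one\{e\ge t\}-\phi^*)\big],\qquad\lambda(z)=\frac{(k-Z)^+\,r(t,z)}{\bar m(t)},\qquad\Lambda=E[\lambda(z)].
\]
The quantities $\Pi$, $\Lambda$, and $\ell(\phi^*)$ are continuous in $(k,t)$. By Brouwer's theorem, the projection of $(k+\Pi-\ell(\phi^*),\,k-X\Lambda)$ on $[0,\bar z]^2$ has a fixed point.

At $k=\bar z$ we have $\Pi=0<\ell(\phi^*)$, so the fixed point has $k<\bar z$. At $t=0$ we have $\bar m(0)\ge X$ and $E[r(0,z)]=1$, so $X\Lambda\le k$. The projection therefore does not alter the second coordinate. With $V=\ell(\phi^*)$, we obtain
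\begin{equation}\label{fp}
X\Lambda=k-t,\qquad\Pi\le V,\quad\text{with equality if }k>0 .
\end{equation}
Since $m>0$, $\phi^*\le\one\{e\ge t\}$, and errors do not affect $(\theta,e)$, we have $g_{\phi^*}(x)\le\Pi\le V$ for every $x$. This is (C1).

\subsubsection*{Step 2: The candidate satisfies (C2)}

Let $G^\phi(\omega)=E[\bar m(e)\phi(e,\omega)]-E[m\phi]$. If $z=\omega$ with probability at least $1-\delta$ given $x$, then $g_\phi(x)\ge G^\phi(\omega)-\delta\sup m$. As in (\ref{rich}), $g_\phi\le V$ almost surely thus implies $G^\phi(z)\le V$ almost surely. By (\ref{fp}), $G^{\phi^*}(z)=V$ wherever $\lambda(z)>0$. It therefore suffices to show that $\phi^*$ is the unique minimizer of
\[
\mathcal L(\phi)=(1+\hat\tau\Lambda)\,\ell(\phi)/\kappa+E[\lambda(z)G^\phi(z)].
\]
Using $E[m\mid s]=X-\hat\tau N$ and (\ref{fp}), we can write $\mathcal L(\phi)$ as a constant minus $E[\Phi\phi]$, where
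\[
\Phi=N+k-t-\lambda(z)\,\bar m(e)/r(e,z).
\]
If $Z\ge k$, then $\Phi=e-(Z-k)-t$. If $Z<k$, put $v=k-Z>0$ and $q(e)=r(e,z)/\bar m(e)$. Then
\[
q(e)\,\Phi=(e-t+v)\,q(e)-v\,q(t).
\]
This is negative for $e\le t-v$. For $e>t-v$, note that $t-v>-\bar z$. The first term is then the product of $(e-t+v)/(e+\bar z)$, which is positive and strictly increasing, and $(e+\bar z)q(e)$, which is positive and nondecreasing by (\ref{mono}). So $\Phi$ has the sign of $e-t$.

In both cases $\phi^*=\one\{\Phi\ge0\}$, and $\Phi\ne0$ almost surely. Hence $\phi^*$ is the unique minimizer. Since $e-(Z-k)^+=N+\min\{Z,k\}$, Lemma 1(ii) proves part (i).

\subsubsection*{Step 3: Part (ii)}

Let $V=\ell(\phi_k)$ and $\delta=\hat\tau E|L|$. Both $E[L\phi\mid x]$ and $E[L\phi]$ lie in $[-E[(-L)^+],E[L^+]]$. So $g_\phi(x)$ differs by at most $\delta$ from its value when $\tau=0$.

Lemma 1(i) with $\phi'=\phi_k$ shows that an equilibrium covenant has $\ell(\phi)\le V+\delta$ and $g_\phi\le V+\delta$ almost surely. Then (\ref{rich}) gives $\Gamma_S^\phi\le(V+2\delta)/(\varepsilon_SX)$ almost surely. By (\ref{master}),
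\[
\Delta(\phi)\le\delta\Big(\frac1\kappa+\sum_S\frac{2k_S}{\varepsilon_SX}\Big).
\]
Since $\delta\le\tau E|L|$, the claim follows. \hfill$\square$

\subsection{Proof of Proposition 4}

\subsubsection*{Step 1: Necessary conditions}

Fix a feasible mechanism with default covenant $\phi$. Let $-a$ be the uninformed manager's payoff and $R$ the expected payoff of an informed manager. The surplus lost on the uninformed manager is at least $\ell(\phi)$, because denying a loan loses $W$, which exceeds the cost of always giving the lender control. The lender's profit is therefore at most
\begin{equation}\label{budget}
(1-p)(a-\ell(\phi))-pR ,
\end{equation}
and this expression must be nonnegative. Since $R\ge0$ and $p<1$, we have $a\ge\ell(\phi)>0$. Effort satisfies $c'(p)=R+a$.

An informed manager can leave or act as if uninformed. Hence $R\ge\rho(\phi)$, where, with $b_S=a/(\varepsilon_SX)$,
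\begin{equation}\label{rent}
\rho(\phi)=E[(g_\phi-a)^+]=X\sum_S\pi_S\varepsilon_S\,E[(\Gamma^\phi_S-b_S)^+].
\end{equation}

\subsubsection*{Step 2: The cheapest covenant with $\rho\le R$}

We claim that $\ell$ has a unique minimizer $\phi^*$ subject to $\rho\le R$, and that it is a proportional layered covenant.

If $R=0$, take $\phi^*$ from Lemma 3 with infinite widths. Then $\rho(\phi^*)=0$ and $\lambda_S\Gamma_S^*=\lambda_Sb_S$. Any $\phi'$ with $\rho(\phi')=0$ has $\Gamma_S^{\phi'}\le b_S$ almost surely, so (\ref{identity}) gives $\ell(\phi')-\ell(\phi^*)\ge\kappa\Delta(\phi')$. This proves the claim with $\nu=\infty$.

If $R>0$, let $v$ be the infimum of the problem. The problem is convex, and the constraint is slack at a constant covenant. So there is a multiplier $\mu\ge0$ with $v=\inf\mathcal L$, where $\mathcal L=\ell+\mu(\rho-R)$. Take $\phi^*$ from Lemma 3 with $w_S=\nu\pi_S\varepsilon_S$ and $\nu=\mu X/\kappa$. It is proportional by construction.

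For every $\phi'$ we have $\lambda_S(\Gamma_S^{\phi'}-b_S)\le w_S(\Gamma_S^{\phi'}-b_S)^+$, and Lemma 3 gives equality for $\phi^*$. By (\ref{identity}) and (\ref{rent}),
\[
\mathcal L(\phi')\ge\mathcal L(\phi^*)+\kappa\Delta(\phi').
\]
Thus $\mathcal L(\phi^*)=v$, and any $\phi'$ with $\rho(\phi')\le R$ has $\ell(\phi')\ge v+\kappa\Delta(\phi')$. A minimizing sequence therefore converges to $\phi^*$ in $L^1(P)$. Both $\ell$ and $\rho$ are continuous in that norm, so $\rho(\phi^*)\le R$ and $\ell(\phi^*)=v$. This proves the claim.

\subsubsection*{Step 3: The dominating mechanism}

Offer a silent manager the contract $(\phi^*,a)$. To a manager who discloses $x$, offer the corrected rule at a face value that gives him
\[
(g_{\phi^*}(x)-a)^++R-\rho(\phi^*).
\]
Disclosure is optimal and yields $R$ on average, so effort is unchanged. The lender earns $(1-p)(a-\ell(\phi^*))-pR$. This strictly exceeds (\ref{budget}) unless $\phi=\phi^*$ almost surely, which proves (i).

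\subsubsection*{Step 4: Part (ii)}

Let $V=\ell(\phi_k)$ and suppose $a\le V$. Since $c'(p)=R+a\ge\ell_0$, we have $p\ge p_0$, and so $p>M(1-p)$. By (\ref{master}), $\lambda_S\le k_S$, and the definition of $M$,
\[
V-\ell(\phi)\le\kappa\sum_Sk_S\,E\Big[\Big(\Gamma_S^\phi-\frac V{\varepsilon_SX}\Big)^+\Big]\le M\,E[(g_\phi-V)^+]\le MR .
\]
Since (\ref{budget}) is nonnegative, $pR\le(1-p)MR$, and hence $R=0$. Then $g_\phi\le a\le V$ almost surely and $\ell(\phi)\le a\le V$. Condition (C2) gives $\phi=\phi_k$. \hfill$\square$

\end{document}
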